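# Mixture Proportion Estimation with Many Positive Classes: A Pooled Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Best Bin Estimation (BBE) recovers the fraction of positives in unlabeled data with error $O(1/(q\sqrt n))$, provided that a classifier isolates a pure top bin of mass $q$. The guarantee requires labeled and unlabeled positives to have the same distribution. Suppose instead that the positives comprise $k$ known classes whose frequencies can shift. Running BBE once per class then inflates the bound by $k^{3/2}$. We propose *Pooled BBE*, which retains the original guarantee for $k=1$ and attains error $O(1/\sqrt{nq})$, up to an iterated logarithm of $1/q$. This bound does not depend on $k$, and it needs only logarithmically many examples in each pure bin. When the bins have unequal masses, we determine the minimax rate in the balanced design up to absolute constants. It is a weighted average over the $\sqrt k$ smallest bins. Pooled BBE attains it, up to the same iterated logarithm, without knowing the masses.

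## 1 Introduction

How much of the incoming data belongs to none of the classes that a model was trained on? A wildlife survey, for example, may cover thousands of catalogued species whose abundances vary from site to site. Each species appears only a modest number of times, so its own abundance is poorly determined. We would still like an accurate figure for their combined share, since the remainder is the share of new species.

With one known class, this is Mixture Proportion Estimation (MPE) from positive and unlabeled (PU) data. Garg et al. [1] compare the fractions of unlabeled and positive examples whose scores exceed a threshold, and choose the threshold by minimizing an upper confidence bound. Their main theorem bounds the error of this estimator, BBE, by a constant times

$$\frac1q\left(\sqrt{\frac{\log(4/\delta)}{n_u}}+\sqrt{\frac{\log(4/\delta)}{n_p}}\right).$$

Here $q$ is the positive mass of the best bin, and $n_p,n_u$ are the sample sizes. They name the extension to $k$ known classes under label shift as a next step.

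The obstacle is bias. Choosing a threshold from data introduces a bias comparable to the width of the confidence bound. When $k$ estimates are added, their noise averages out but their biases accumulate. With $n/k$ labeled examples per class, $n$ unlabeled examples, and class proportions of order $1/k$, the bounds are as follows, ignoring logarithms.

| Method | Error in the total positive fraction |
|---|---|
| Adding $k$ BBE bounds | $k^{3/2}/(q\sqrt n)$ |
| Adding $k$ bounds, each of the order of its standard error | $\sqrt{k/(nq)}$ |
| Pooled BBE | $1/\sqrt{nq}$ |

We contribute (i) an estimator with a finite-sample guarantee that contains Theorem 1 of [1] and covers shifting classes, unequal sample sizes and impure bins (Theorem 1); and (ii) the minimax rate for every profile of bin masses (Theorem 2).

The main idea is to correct the selection bias exactly. Inside a pure bin, labeled and unlabeled examples are exchangeable. The bias caused by searching over smaller bins can therefore be computed by permutation, without knowing the class proportion. We show that the corrected statistic is still monotone in the unlabeled counts, so impure bins can only push it upward. The classwise statistics can then be added and given a single confidence margin.

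## 2 Related Work

Blanchard et al. [3] identified the mixture proportion under irreducibility. Scott [4] and Ramaswamy et al. [5] obtained rates under anchor-set and separability conditions. These results, like that of [1], concern one positive distribution. Label shift estimators [6] handle many classes but assume that no new class appears.

The closest works on our setting are Sanderson and Scott [7] and Garg, Balakrishnan and Lipton [2]. Both solve one MPE problem per known class. The latter use BBE, analyze it by adding classwise bounds, and observe that the overestimates accumulate. Their PULSE method counters this with resampling and a second PU step. We know of no earlier guarantee for data-selected bins whose error is free of $k$, and of no matching lower bound.

Several of our ingredients come from elsewhere. A top-bin ratio is a two-sample form of Storey's null proportion estimator [8], and rank-based versions appear in conformal novelty detection [9]. Gao and Roquain [10] study minima of such estimators. For one class, the $q^{-1/2}$ scaling is familiar from this literature, and we do not claim it as a new phenomenon. Our penalties follow Lepski [11].

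Collier et al. [12] showed that the sum of an $s$-sparse Gaussian mean in $\mathbb R^k$ is estimable at the rate $s\sqrt{\log(1+k/s^2)}$. This explains the role of $\sqrt k$ below. Our lower bound adapts the chi-square mixture argument used there to many noise levels at once.

## 3 Problem Setup

Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

Let $P_1,\dots,P_k$ be the distributions of the positive classes, and let $P_0$ be an arbitrary negative distribution. The unlabeled distribution is

$$U=\sum_{j=1}^k\alpha_jP_j+(1-\alpha)P_0,\qquad \alpha=\sum_{j=1}^k\alpha_j .$$

We observe independent i.i.d. samples of size $n_j$ from each $P_j$ and of size $n_u$ from $U$. Their empirical distributions are $\widehat P_j$ and $\widehat U$, and $n_p=\sum_jn_j$. The goal is to estimate $\alpha$.

A fixed classifier gives each input a label $y(x)\in\{1,\dots,k\}$ and a score $f(x)\in[0,1]$. The *top bins* of class $j$ are the sets $\{y=j,\ f\ge c\}$. The *mass* of such a bin is its probability under $P_j$.

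The estimator takes caps $a_j\in(0,1]$ with $a_j\ge\alpha_j$. For $k=1$ we can take $a_1=1$. Corollary 1 shows that caps can also be learned. Define

$$\alpha_j^*=\min\Big\{a_j,\ \inf_B\frac{U(B)}{P_j(B)}\Big\},\qquad \alpha^*=\sum_j\alpha_j^*,\qquad v_j=\frac{a_j}{n_u}+\frac{a_j^2}{n_j},$$

where $B$ ranges over the top bins of class $j$ with positive mass. Since $U\ge\alpha_jP_j$, we have $\alpha^*\ge\alpha$. For $k=1$ and $a_1=1$, $\alpha^*$ is the target in [1].

For $0\le r\le a_j$, class $j$ has an *$(r,q)$-bin* if it has a top bin of mass at least $q$ such that every top bin $B$ contained in it satisfies $U(B)\le rP_j(B)$. We allow the empty bin when $q=0$.

A top bin of class $j$ is *pure* if $U(B)=\alpha_jP_j(B)$. A pure bin of mass at least $q$ is an $(\alpha_j,q)$-bin. In general, $r-\alpha_j$ measures the contamination by negatives and by other positive classes.

## 4 Mixture Proportion Estimation

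This section describes Pooled BBE and states its guarantee. The proofs are in Appendix A.

We first define the statistic used for one class. Let $S(1)\le\dots\le S(I)$ be nonnegative integers, where $I$ is a power of two, and put $S(0)=0$. In the algorithm, $S(i)$ counts the unlabeled examples ranked above the $i$-th labeled one. For a parameter $\ell\ge2$, set

$$g_i(x)=8\Big(\sqrt{x/i}+x/i\Big),\qquad w_i=g_i\big(2\ell\log(I/i)\big),$$

$$M(S)=\min_{i\in\{1,2,4,\dots,I\}}\Big\{\frac{S(i)}i+w_i\Big\},\qquad \Delta(S)=\frac{S(I)}I-M(S).$$

Because $w_I=0$, the gain $\Delta$ from searching over smaller bins is nonnegative.

Let $\beta(N)$ be the mean of $\Delta(S)$ when the increments of $S$ are uniform over all $I$-tuples of nonnegative integers with sum $N$. This is the average gain over all reorderings of the examples in the bin. It depends only on $N$, $I$ and $\ell$. The *corrected minimum* is

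$$T_{I,\ell}(S)=M(S)+\beta(S(I)).$$

> **Algorithm 1: Pooled BBE**
>
> **Input:** the samples, the classifier, caps $a_j$, and $\delta\in(0,1)$.
>
> 1. Set $\nu_j=\min(n_j,a_jn_u)/2$. Keep the first $\mathrm{Poisson}(\nu_j)$ labeled examples of class $j$. Take the first $\mathrm{Poisson}(n_u/2)$ unlabeled examples, and keep each one with $y=j$ with probability $2\nu_j/(a_jn_u)$. All draws are independent.
> 2. Among kept examples with $y=j$, let $S_j(i)$ count the unlabeled ones that score above the $i$-th highest labeled example of class $j$. Break ties at random. Set $S_j(i)=\infty$ if that example does not exist, or if the Poisson draw for class $j$ or for the unlabeled data exceeded its sample size.
> 3. For each integer $1\le h\le\log_2(8n_u)$, let $\ell_h$ be the least even integer that is at least $\log(20h^2/\delta)$. Let $I_j$ be the least power of two that is at least $\max\{2^{-h}\nu_j,\ 100(\ell_h+\log k)\}$. Compute
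> $$\widehat\alpha_h=\sum_ja_j\,T_{I_j,\ell_h}\big(\min\{S_j,2I_j\}\big)+500\sqrt{\ell_h\sum_j a_j^2/I_j}.$$
> 4. Set $e_u=\sqrt{\log(16k/\delta)/(2n_u)}$ and $e_j=\sqrt{\log(16k/\delta)/(2n_j)}$. With $B$ ranging over the top bins of class $j$, compute
> $$\widehat\alpha_0=\sum_j\min\Big\{a_j,\ \inf_B\frac{\widehat U(B)+e_u}{(\widehat P_j(B)-e_j)_+}\Big\}.$$
>
> **Output:** $\widehat\alpha=\min_{h\ge0}\widehat\alpha_h$.

Write $\ell(q)=\log(2/\delta)+\log\log(e/q)$.

**Theorem 1.** *Suppose that each class $j$ has an $(r_j,q_j)$-bin, and fix any $q_0\in[1/n_u,1]$. The algorithm knows none of these quantities. Let*

$$J_0=\{j:\ \min(n_j,a_jn_u)\,q_j<C(\ell(q_0)+\log k)\},\qquad J_1=\{j\notin J_0:\ q_j<q_0\}.$$

*With probability at least $1-\delta$, the following all hold.*

*(a) $\widehat\alpha\ge\alpha^*\ge\alpha$.*

*(b) For all top bins $B_1,\dots,B_k$ of the respective classes with positive mass,*

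$$\widehat\alpha\le\sum_j\frac{U(B_j)+4(e_u+e_j)}{P_j(B_j)}.$$

*(c) The pooled bound:*

$$\widehat\alpha\le\sum_jr_j+C\sqrt{\ell(q_0)}\left(\sqrt{\frac{\sum_jv_j}{q_0}}+\sum_{j\in J_1}\sqrt{\frac{v_j\log(eq_0/q_j)}{q_j}}\right)+4\sum_{j\in J_0}a_j .$$

For $k=1$, parts (a) and (b) give the bounds of Theorem 1 and Corollary 1 of [1], with no condition on the sample sizes.

Part (c) is the improvement. Classes whose bins have mass at least $q_0$ contribute through a sum of variances. Only classes with smaller bins pay individually. A class with almost no data in its bin costs at most four times its cap. The contamination $\sum_j(r_j-\alpha_j)$ enters with coefficient one.

The theorem rests on the following properties of the corrected minimum. Let $S^\theta$ be a random walk whose steps are i.i.d. geometric on $\{0,1,\dots\}$ with mean $\theta$. Inside a pure bin, the counts follow such a walk with $\theta=\alpha_j/a_j$.

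**Lemma 1.** *Let $I\ge100\ell$, $T=T_{I,\ell}$ and $\theta\in[0,3]$.*

*(a) $\beta$ is nondecreasing. Hence $S\le S'$ pointwise implies $T(S)\le T(S')$. Also, $T(S)\le2S(I)/I$.*

*(b) $\mathbb E\,T(S^\theta)=\theta$.*

*(c) $\|T(S^\theta)-\theta\|_p\le53\sqrt{p/I}$ for $2\le p\le\ell$.*

*(d) $\beta(2I)\le75/\sqrt I$.*

When all classes have pure bins, we obtain a rate for $\alpha$ itself.

**Corollary 1.** *Suppose that every class has a pure top bin of mass at least $q$.*

*(a) If $\min(n_j,a_jn_u)\,q\ge C(\ell(q)+\log k)$ for all $j$, then with probability at least $1-\delta$,*

$$0\le\widehat\alpha-\alpha\le C\sqrt{\ell(q)\sum\nolimits_jv_j/q}.$$

*(b) If $\min(n_j,\alpha_jn_u)\,q\ge C\log(2k(n_p+n_u)/\delta)$ for all $j$, the caps can be learned from half of the data. The resulting estimator takes only $\delta$ as a parameter, and with probability at least $1-\delta$,*

$$0\le\widehat\alpha-\alpha\le C\sqrt{\frac{\ell(q)}q\Big(\frac\alpha{n_u}+\sum_j\frac{\alpha_j^2}{n_j}\Big)}.$$

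If the importance weights are bounded, so that $\alpha_j\le\kappa n_j/n_p$, then $\sum_j\alpha_j^2/n_j\le\kappa\alpha/n_p$. The number of classes then disappears from the error bound.

**Comparison with existing methods.** The dependence on $k$ for classwise BBE is a property of the estimator and not only of its analysis.

To see this, let $P_j$ be uniform on two points $z_j,z_j'$ with label $j$ and scores $1$ and $1/2$. Let $U(z_j)=1/(4k)$ and $U(z'_j)=3/(4k)$. With $\alpha_j=1/(2k)$, each $\{z_j\}$ is a pure bin of mass $1/2$, and $\alpha=1/2$. Take $n_j=n/k$ and $n_u=n$, where $k\log k\ll n<k^3/32$.

For class $j$, BBE minimizes $(\widehat U(B)+\tau)/\widehat P_j(B)$ with a margin $\tau\ge\sqrt{k/(2n)}>4/k$. By Chernoff bounds, with probability tending to one, every $j$ has $\widehat P_j(z_j)\le2/3$ and $\widehat U(\{z_j,z_j'\})\le2/k$. The pure bin then has objective at least $3\tau/2$, while the larger bin has objective at most $2/k+\tau<3\tau/2$.

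So BBE selects the larger bin for every class, and its estimates sum to exactly $1$. It misses a negative class that makes up half of the data. On the same instance, Pooled BBE with $a_j=1/k$ has error $O(n^{-1/2})$.

## 5 Minimax Optimality

We now show that Theorem 1(c) has the right dependence on the whole profile of bin masses. The proofs are in Appendix B.

Consider the balanced design $n_j=n/k$, $n_u=n$. Given $0<q_1\le\dots\le q_k\le1$, let $\mathcal M$ contain all instances such that $\alpha_j\le1/k$ for every $j$ and, after some unknown relabeling, class $j$ has a pure top bin of mass at least $q_j$. Define

$$\Psi=\frac1{\sqrt k}\sum_{j\le\sqrt k}\sqrt{\frac{\log(ek/j^2)}{q_j}} .$$

**Theorem 2.** *Assume $nq_1/k\ge C(\ell(q_1)+\log k)$.*

*(a) On every instance in $\mathcal M$, Algorithm 1 with $a_j=1/k$ satisfies*

$$|\widehat\alpha-\alpha|\le C\,\Psi\sqrt{\ell(q_1)/n}$$

*with probability at least $1-\delta$. If $\Psi$ is known, a version using a single level $h$ satisfies this bound with $\log(2/\delta)$ in place of $\ell(q_1)$.*

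*(b) For every estimator $\widetilde\alpha$, even one that knows the profile and $P_1,\dots,P_k$, some instance in $\mathcal M$ has*

$$\mathbb P\Big(|\widetilde\alpha-\alpha|\ge\frac{\Psi}{32\sqrt n}\Big)\ge\frac14 .$$

At any fixed $\delta<1/4$, the minimax error is therefore of order $\Psi/\sqrt n$. Three profiles illustrate the rate.

- If all masses equal $q$, then $\Psi\asymp q^{-1/2}$. The problem is as easy as with one class.
- If one mass is $\log(ek)/k$ and the rest are constant, then $\Psi\asymp1$. One very small bin does not change the rate.
- If $\lfloor\sqrt k\rfloor$ masses equal $k^{-1/2}$ and the rest are constant, then $\Psi\asymp k^{1/4}$, although the average of $1/q_j$ stays bounded. A vanishing fraction of the classes can set the rate.

## 6 Conclusion and Future Work

Pooled BBE extends the guarantee of BBE to many shifting positive classes. With pure bins of comparable mass, its error does not grow with their number. With unequal masses, the $\sqrt k$ smallest bins determine the optimal error.

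Our results are theoretical, and the constants are not tuned for practice. We have proved optimality only for the balanced design with logarithmically many examples per bin, and we have not shown that the iterated logarithm is necessary. Confusion between known classes enters Theorem 1 as bias. Removing it by a confusion-matrix correction, while keeping the error free of $k$, is a natural next problem.

## A Proofs from Section 4

**Proof of Lemma 1.** *(a)* Run a Pólya urn that starts with one ball of each of $I$ colors. After $N$ draws, the vector of draw counts is uniform over nonnegative integer tuples with sum $N$. Let $S_N(i)$ count the draws of the first $i$ colors, and put $D_N(i)=N/I-S_N(i)/i$.

The next draw is among the first $i$ colors with probability $(i+S_N(i))/(I+N)$. Hence

$$\mathbb E[D_{N+1}\mid S_N]=\Big(1+\frac1{I+N}\Big)D_N .$$

We have $\Delta(S_N)=\Phi(D_N)\ge0$, where $\Phi(d)=\max_i(d_i-w_i)$ and $i$ runs over powers of two. The function $\Phi$ is convex. Since $w_i\ge0$, it satisfies $\Phi(cd)\ge c\,\Phi(d)$ for $c\ge1$. Jensen's inequality now gives $\beta(N+1)\ge\beta(N)$.

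The map $M$ is monotone, so $T$ is monotone. Finally, $0\le M(S)\le S(I)/I$ gives $\beta(N)\le N/I$ and $T(S)\le2S(I)/I$.

*(b)* Independent geometric variables with a common mean are uniform given their sum. Thus $\beta(S^\theta(I))=\mathbb E[\Delta\mid S^\theta(I)]$, and

$$\mathbb ET=\mathbb EM+\mathbb E\Delta=\mathbb ES^\theta(I)/I=\theta.$$

*(c)* Let $Y$ be one step of the walk. For $|t|\le1/8$ and $u=e^t-1$, we have $|\theta u|\le1/2$, so

$$\log\mathbb Ee^{t(Y-\theta)}=-\log(1-\theta u)-\theta t\le\theta(u-t)+\theta^2u^2\le12t^2.$$

Chernoff's bound with $|t|=\min\{1/8,\sqrt{x/(12i)}\}$ gives, for either sign and all $x\ge0$,

$$\mathbb P\big(\pm(S^\theta(i)/i-\theta)>g_i(x)\big)\le e^{-x}.\tag{1}$$

A standard exponential variable $E$ satisfies $\|g_i(E)\|_p\le g_i(p)$. Therefore

$$\|(S^\theta(i)/i-\theta)_\pm\|_p\le g_i(p).\tag{2}$$

Let $W_i=(\theta-S^\theta(i)/i-w_i)_+$. Since $g_i$ is subadditive, (1) yields $\mathbb P(W_i>g_i(x))\le(i/I)^{2\ell}e^{-x}$ for all $x\ge0$. For $p\le\ell$, it follows that

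$$\|W_i\|_p\le(i/I)^2g_i(p)\le(i/I)\,g_I(p).$$

Summing over powers of two gives $\|(\theta-M)_+\|_p\le2g_I(p)$.

Both $|M-\theta|$ and $\Delta$ are at most $(S^\theta(I)/I-\theta)_++(\theta-M)_+$. Each therefore has norm at most $3g_I(p)$. Conditional expectation contracts $L_p$ norms, so the same bound holds for $\beta(S^\theta(I))$. As $p\le I/100$, we obtain

$$\|T-\theta\|_p\le6g_I(p)\le53\sqrt{p/I}.$$

*(d)* The variable $S^3(I)$ has mean $3I$ and variance $12I$. By Chebyshev's inequality, it is at least $2I$ with probability at least $1/2$. Since $\beta$ is nonnegative and nondecreasing,

$$\beta(2I)\le2\,\mathbb E\beta(S^3(I))\le6g_I(2)\le75/\sqrt I.\qquad\square$$

The next lemma places the observed counts between two random walks. We say that a Poisson draw in Step 1 *overflows* if it exceeds its sample size.

**Lemma 2.** *On an extension of the probability space there are independent unit-rate Poisson processes, two per class, with arrival times $\Gamma_j(i)$ for the first and counting function $\Pi_j$ for the second, such that the following holds. The sequence $S_j^\theta(i)=\Pi_j(\theta\Gamma_j(i))$ is a geometric walk with step mean $\theta$, and almost surely:*

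*(a) $S_j(i)\ge S_j^{\alpha_j^*/a_j}(i)$ for all $i$.*

*(b) $S_j(i)\le S_j^{r_j/a_j}(i)$ whenever $\Gamma_j(i)<\nu_jq_j$ and neither the draw for class $j$ nor the unlabeled draw overflows.*

**Proof.** Extend each sample to an infinite i.i.d. sequence and perform Step 1 on these sequences. The kept labeled points of class $j$ form a Poisson process of intensity $\nu_jP_j$. The kept unlabeled points with $y=j$ form one of intensity $(\nu_j/a_j)U$ on $\{y=j\}$. The sets $\{y=j\}$ are disjoint, so all $2k$ processes are independent.

Break ties with independent uniform marks. For a marked point $z$ with $y(z)=j$, let $B_z$ be the set of marked points with label $j$ that rank above $z$.

The pair $(P_j(B_z),U(B_z))$ is a convex combination of the corresponding pairs for $\{y=j,f\ge f(z)\}$ and $\{y=j,f>f(z)\}$. The latter set is empty or an increasing union of top bins. Consequently, $U(B_z)\ge\alpha_j^*P_j(B_z)$ always. Likewise, $U(B_z)\le r_jP_j(B_z)$ if $z$ lies in the $(r_j,q_j)$-bin.

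On $\{y=j\}$, map the labeled points of class $j$ by $z\mapsto\nu_jP_j(B_z)$, and map the unlabeled points by $z\mapsto(\nu_j/a_j)U(B_z)$. By the probability integral transform, the images are unit-rate Poisson processes on intervals starting at $0$. Extend them independently to $[0,\infty)$ to obtain $\Gamma_j$ and $\Pi_j$.

If $z$ is the $i$-th highest labeled point and there is no overflow, then almost surely

$$P_j(B_z)=\Gamma_j(i)/\nu_j,\qquad S_j(i)=\Pi_j\big(\nu_jU(B_z)/a_j\big).$$

This proves (a), since $S_j(i)=\infty$ in all other cases. If $\Gamma_j(i)<\nu_jq_j$, then $z$ exists and lies in the $(r_j,q_j)$-bin, which proves (b).

Finally, the steps of $S_j^\theta$ are independent Poisson variables with exponentially distributed means. They are therefore geometric with mean $\theta$. $\square$

**Lemma 3.** *Let $\ell\ge2$ be even. Let $X_j$ be independent and centered, with $\|X_j\|_p\le\sigma_j\sqrt p$ for all even $2\le p\le\ell$. Then $|\sum_jX_j|\le9\sqrt{\ell\sum_j\sigma_j^2}$ with probability at least $1-e^{-\ell}$.*

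**Proof.** Symmetrization gives $\|\sum_jX_j\|_\ell\le2\|\sum_j\varepsilon_jX_j\|_\ell$ for independent random signs $\varepsilon_j$. When the $\ell$-th power on the right is expanded, only even moments survive.

Since $(p-1)!!\ge(p/e)^{p/2}$ for even $p$, each such moment of $X_j$ is at most that of $N(0,e\sigma_j^2)$. Comparing with a sum of independent Gaussians gives $\|\sum_jX_j\|_\ell\le2\sqrt{e\ell\sum_j\sigma_j^2}$. Markov's inequality and $2e^{3/2}<9$ finish the proof. $\square$

**Proof of Theorem 1.** We treat $\widehat\alpha_0$ first. We then show that every level is an upper confidence bound, and finally that one level is accurate.

**Part 1: the classwise bound.** The DKW inequality [13] states that an empirical distribution function on $N$ points has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. Apply it for each class under both $P_j$ and $U$. With probability at least $1-\delta/4$, every top bin of every class $j$ satisfies

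$$|\widehat U(B)-U(B)|\le e_u,\qquad|\widehat P_j(B)-P_j(B)|\le e_j.$$

On this event, $\widehat\alpha_0\ge\alpha^*$.

Take a bin of class $j$ with mass $q$ and ratio $r=U(B)/q$. If $r\le1$ and $e_j\le q/4$, the $j$-th term of $\widehat\alpha_0$ is at most

$$\frac{rq+2e_u}{q-2e_j}\le r+\frac{4(e_u+e_j)}q .$$

Otherwise the right side exceeds $1\ge a_j$, so it again bounds that term. This proves (b).

**Part 2: every level is an upper bound.** Fix $h\ge1$. Put $L=\ell_h+\log k$ and $\theta_j=\alpha_j^*/a_j\le1$.

Since $I_j\ge100L$, we have $g_{I_j}(L)<1$. By (1), with probability at least $1-e^{-\ell_h}$, all classes satisfy $S_j^{\theta_j}(I_j)\le2I_j$. On this event, Lemma 2(a) gives $\min\{S_j,2I_j\}\ge S_j^{\theta_j}$ on $\{1,\dots,I_j\}$. By monotonicity,

$$\widehat\alpha_h\ge\sum_ja_jT_{I_j,\ell_h}(S_j^{\theta_j})+500\sqrt{\ell_h\sum_ja_j^2/I_j}.$$

The summands are independent, and their means add up to $\alpha^*$ by Lemma 1(b). By Lemma 1(c), Lemma 3 applies with $\sigma_j=53a_j/\sqrt{I_j}$. The right side is thus at least $\alpha^*$, except with probability $e^{-\ell_h}$.

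The total failure probability over all levels is at most $2\sum_he^{-\ell_h}\le\delta/6$. Together with Part 1, this proves (a).

**Part 3: one level is accurate.** Choose $h$ with $q_0/8<2^{-h}\le q_0/4$. This level is used by the algorithm, and $\ell:=\ell_h\le C\ell(q_0)$. Put $L=\ell+\log k$, and now let $\theta_j=r_j/a_j\le1$.

Write $T_j$ for the statistic computed for class $j$ at this level, and let $J_2$ be the complement of $J_0\cup J_1$. If the constant defining $J_0$ is large enough, every $j\notin J_0$ has $\nu_jq_j\ge400L$. For these classes,

$$\nu_jq_0/8\le I_j\le\nu_j\max(q_0,q_j)/2.\tag{3}$$

The lower bound in (3) also holds for $j\in J_0$.

For $j\in J_2$, set $i_j=I_j$. For $j\in J_1$, let $i_j$ be the power of two in $(\nu_jq_j/16,\ \nu_jq_j/8]$. In both cases,

$$25L\le i_j\le I_j,\qquad 2i_j\le\nu_jq_j.$$

We use the Chernoff bounds $\mathbb P(\Gamma_j(i)\ge2i)\le(2/e)^i$ and $\mathbb P(\mathrm{Poisson}(N/2)>N)\le e^{-N/6}$. Each $j\notin J_0$ has $n_j,n_u\ge800L$. Lemma 2(b) and a union bound therefore show that, with probability at least $1-2e^{-\ell}$,

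$$S_j(i)\le S_j^{\theta_j}(i)\qquad\text{for all }j\notin J_0\text{ and }i\le i_j.\tag{4}$$

We work on this event and bound the three groups separately. Note that $a_j^2/\nu_j\le2v_j$.

*Classes in $J_0$.* Truncation and Lemma 1(a) give $T_j\le4$. This bound in fact holds for every class.

*Classes in $J_2$.* By (4) and monotonicity, $T_j\le T_{I_j,\ell}(S_j^{\theta_j})$. Lemmas 1 and 3 give, except with probability $e^{-\ell}$,

$$\sum_{j\in J_2}a_jT_j\le\sum_{j\in J_2}r_j+500\sqrt{\ell\sum_ja_j^2/I_j}.$$

The last term equals the margin in $\widehat\alpha_h$. By (3), it is at most $C\sqrt{\ell\sum_jv_j/q_0}$.

*Classes in $J_1$.* Evaluate the minimum at $i_j$. Using (4), Lemma 1(a), Lemma 1(d) and $T_j\le4$, we get

$$T_j\le\frac{S_j^{\theta_j}(i_j)}{i_j}+\min\{4,w_{i_j}\}+\frac{75}{\sqrt{I_j}}.$$

We have $\min\{4,g_i(x)\}\le16\sqrt{x/i}$, and (3) gives $I_j/i_j\le8q_0/q_j$. The last two terms therefore total at most

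$$C\sqrt{\frac{\ell\log(eq_0/q_j)}{\nu_jq_j}}.$$

For $p\le\ell\le i_j$, (2) gives $\|S_j^{\theta_j}(i_j)/i_j-\theta_j\|_p\le32\sqrt{p/i_j}$. Apply Lemma 3, and bound the square root of the sum by the sum of the square roots. Except with probability $e^{-\ell}$,

$$\sum_{j\in J_1}a_jT_j\le\sum_{j\in J_1}r_j+C\sum_{j\in J_1}\sqrt{\frac{\ell\,v_j\log(eq_0/q_j)}{q_j}}.$$

Adding the three groups and the margin proves (c), because $\widehat\alpha\le\widehat\alpha_h$.

Part 3 fails with probability at most $4e^{-\ell}\le\delta/5$. The three parts together fail with probability at most $\delta/4+\delta/6+\delta/5<\delta$. $\square$

**Proof of Corollary 1.** For (a), take $r_j=\alpha_j$ and $q_j=q_0=q$ in Theorem 1. The hypothesis ensures that $q\ge1/n_u$ and that $J_0$ is empty. The set $J_1$ is empty by definition.

For (b), we use a consequence of the relative VC inequalities [14, Theorem 5.1]. For a nested family of sets and $N$ draws from a distribution $Q$, with probability at least $1-\delta'$, every set in the family satisfies

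$$Q(B)\le2\widehat Q(B)+t,\qquad\widehat Q(B)\le2Q(B)+t,\qquad t=C\log(2N/\delta')/N.$$

Apply this to the first half of the data with $\delta'=\delta/(4k)$, for each class under both $U$ and $P_j$. Call the additive terms $t_u$ and $t_j$, and set

$$a_j=\min\Big\{1,\ \inf_B\frac{2(2\widehat U(B)+t_u)}{(\widehat P_j(B)-t_j)_+}\Big\}.$$

All these inequalities hold with probability at least $1-\delta/2$, and then $a_j\ge\alpha_j$ for every $j$.

At a pure bin of mass $q'\ge q$, the sample size condition makes the numerator at most $10\alpha_jq'$ and the denominator at least $q'/4$. Hence $a_j\le40\alpha_j$. Condition on the first half, and apply (a) to the second half with $\delta/2$. $\square$

## B Proofs from Section 5

Let $s=\lfloor\sqrt k\rfloor$, so that $s\ge\sqrt k/2$. For $j\le s$, put $\Lambda_j=\log(ek/j^2)\ge1$.

**Proof of Theorem 2(a).** Relabel the classes so that class $j$ has a pure bin of mass at least $q_j$. Here $v_j=2/(nk)$ and $r_j=\alpha_j$. Choose $q_0=1/(4\Psi^2)$.

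For $j\le s$, the first $j$ terms of $\Psi$ give $\Psi\ge j/\sqrt{kq_j}$. Thus $q_0/q_j\le k/(4j^2)$. In particular $q_0\le q_s\le1$. So $J_1\subseteq\{1,\dots,s\}$, and $\log(eq_0/q_j)\le\Lambda_j$ on $J_1$.

In the other direction,

$$\Psi\le q_1^{-1/2}\int_0^1\sqrt{1+2\log(1/x)}\,dx\le\sqrt{3/q_1}.$$

Hence $q_0\ge q_1/12$ and $\ell(q_0)\le C\ell(q_1)$. The sample size condition now ensures that $q_0\ge1/n$ and that $J_0$ is empty. Theorem 1 gives

$$0\le\widehat\alpha-\alpha\le C\sqrt{\ell(q_1)}\Big(2\Psi\sqrt{2/n}+\Psi\sqrt{2/n}\Big).$$

If $\Psi$ is known, so is the level $h$ chosen in Part 3 of the proof of Theorem 1. Output $\widehat\alpha_h$ alone, with $\ell_1$ in place of $\ell_h$. No union bound over levels is needed, and Parts 2 and 3 apply with $\ell_1\le C\log(2/\delta)$. $\square$

**Proof of Theorem 2(b).** We compare one instance with a mixture of instances whose small bins are placed in random classes.

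**Part 1: the instances.** Take the input space $\{1,\dots,k\}\times[0,2]$, with $y(j,x)=j$ and $f(j,x)=1-x/2$. Let $P_j$ be uniform on $\{j\}\times[0,1]$, and let $U_0$ be uniform on the whole space. With $\alpha_j=1/(2k)$, every class has a pure bin of mass $1$. This instance lies in $\mathcal M$ and has $\alpha=1/2$.

For $j\le s$, define

$$\epsilon_j=\frac18\sqrt{\frac{k\Lambda_j}{nq_j}},\qquad\phi_j=-\epsilon_j\mathbf 1_{[0,q_j]}+\epsilon_jq_j\mathbf 1_{(1,2]}.$$

The sample size condition gives $\epsilon_j\le1$. Also, $\int\phi_j=0$ and $\int\phi_j^2\le2\epsilon_j^2q_j$.

For an injection $\pi:\{1,\dots,s\}\to\{1,\dots,k\}$, let $U_\pi$ have density $1+\phi_j$ relative to $U_0$ on $\{\pi(j)\}\times[0,2]$, and density $1$ elsewhere. Give class $\pi(j)$ the proportion $(1-\epsilon_j)/(2k)$, and give every other class the proportion $1/(2k)$.

After these positive components are subtracted from $U_\pi$, the remainder is a nonnegative measure, which defines $P_0$. Class $\pi(j)$ has a pure bin of mass $q_j$, and the other classes have pure bins of mass $1$. So the instance lies in $\mathcal M$. For every $\pi$, its value of $\alpha$ falls below $1/2$ by

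$$\frac1{2k}\sum_{j\le s}\epsilon_j=\frac{\Psi}{16\sqrt n}.\tag{5}$$

**Part 2: indistinguishability.** The labeled samples have the same law in all these instances, so only the unlabeled sample matters. Let $\bar U$ be the average of $U_\pi^{\otimes n}$ over a uniform $\pi$. Put $\gamma_{ij}=\frac n{2k}\int\phi_i\phi_j\ge0$. For independent uniform injections $\pi,\pi'$,

$$1+\chi^2(\bar U,U_0^{\otimes n})=\mathbb E\Big(1+\frac1n\sum_{i,j}\gamma_{ij}\mathbf 1_{\pi(i)=\pi'(j)}\Big)^n\le\mathbb E\prod_{i,j}\Big(1+(e^{\gamma_{ij}}-1)\mathbf 1_{\pi(i)=\pi'(j)}\Big).$$

Any $t$ distinct equalities $\pi(i)=\pi'(j)$ hold together with probability either $0$ or $(k-t)!/k!\le(e/k)^t$. Expanding the product therefore gives

$$1+\chi^2\le\exp\Big(\frac ek\sum_{i,j}(e^{\gamma_{ij}}-1)\Big).$$

By Cauchy–Schwarz,

$$\gamma_{ij}\le\frac{\sqrt{\Lambda_i\Lambda_j}}{64}\le\frac1{32}\cdot\frac{\Lambda_i+\Lambda_j}4.$$

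Since $e^{x/32}-1\le e^x/32$ for $x\ge0$,

$$\sum_{i,j\le s}(e^{\gamma_{ij}}-1)\le\frac{\sqrt{ek}}{32}\Big(\sum_{j\le s}j^{-1/2}\Big)^2\le\frac{\sqrt e\,k}8 .$$

Thus $1+\chi^2\le\exp(e^{3/2}/8)<2$, and the total variation distance is at most $1/2$. The two error probabilities of any test between $U_0^{\otimes n}$ and $\bar U$ then sum to at least $1/2$.

Apply this to the test that picks whichever of the two values of $\alpha$ is nearer to $\widetilde\alpha$. Under $U_0$ or under some $U_\pi$, the estimator errs by at least half of the gap (5) with probability at least $1/4$. $\square$
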